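\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\A}{\mathsf A}
\newcommand{\D}{\mathsf D}
\newcommand{\G}{\mathsf G}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{On solvability and breakdown of the spectral Petrov-Galerkin method for two-sided fractional diffusion with strong advection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf\small Abstract}: The Jacobi Petrov-Galerkin method for the two-sided fractional diffusion-advection-reaction equation is known to be stable when the degree $N$ is sufficiently large. We ask how large, and find that the answer depends on the direction of the advection. Let $\theta$ be the skewness parameter and $\lambda_1$ the advection coefficient, and fix a nonnegative reaction coefficient. If $\lambda_1(\theta-\frac12)\le0$, the method is stable for every $N$. In the opposite direction, every even $N$ has a value of $\lambda_1$ at which the matrix is singular. For $\frac12<\theta<1$ we prove that the first such value is asymptotic to an explicit constant times $N^{(\alpha-1)(3\sigma+\sigma^*)/(2\sigma)}$, where $\alpha\in(1,2)$ is the order and $\sigma>\sigma^*$ are the boundary exponents. At this value the boundary layer is still much wider than the resolution $N^{-2}$. For $\lambda_1$ of this order, away from the singular value and for either parity of $N$, the scaled discrete states and optimal controls converge to those of a transport problem with a spurious boundary condition $u(0)=Ru(1)$. We compute $R$ exactly.

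\section{Introduction}

Two-sided fractional equations describe transport in which long jumps are more likely in one direction than in the other. Their solutions have different algebraic singularities at the two ends of an interval. Weighted Jacobi polynomials capture the leading singularities and diagonalize the diffusion operator \cite{EHR,MK}, provided that the trial and test functions carry different weights.

We consider the equation
\begin{equation}\label{state}
\mathcal L_\theta^\alpha u+\lambda_1u'+\lambda_2u=f\quad\text{in }\Omega=(0,1),\qquad u(0)=u(1)=0.
\end{equation}
Here $\mathcal L^\alpha_\theta=-[\theta\,{}_0D_x^\alpha+(1-\theta)\,{}_xD_1^\alpha]$ is formed from the Riemann-Liouville derivatives, $1<\alpha<2$, $0\le\theta\le1$, and $\lambda_1\in\R$, $\lambda_2\ge0$ are constants. Define $\sigma,\sigma^*\in(0,1]$ and $c_*>0$ by
\[
\sigma+\sigma^*=\alpha,\qquad \theta=\frac{\sin\pi\sigma^*}{\sin\pi\sigma+\sin\pi\sigma^*},\qquad c_*=\frac{-\sin\pi\alpha}{\sin\pi\sigma+\sin\pi\sigma^*},
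\]
and put $\omega=(1-x)^\sigma x^{\sigma^*}$, $\omega^*=(1-x)^{\sigma^*}x^\sigma$. With $\mathbb P_N$ the polynomials of degree at most $N$, the spectral Petrov-Galerkin method seeks $u_N\in\omega\mathbb P_N$ such that
\begin{equation}\label{scheme}
(\mathcal L_\theta^\alpha u_N+\lambda_1u_N'+\lambda_2u_N,v)=(f,v),\qquad\forall v\in\omega^*\mathbb P_N.
\end{equation}
Li, Cao and Wang \cite{LCW} used this scheme for an optimal control problem governed by \eqref{state}. Their error analysis rests on the stability of \eqref{scheme} for sufficiently large $N$.

For $\theta=1/2$ the scheme is a coercive Galerkin method. For general $\theta$, Hao, Lin and Zhang \cite[Theorem 5.2]{HLZ} proved stability for every $N$ when $\lambda_1=0$ and $|\lambda_2|\le c_*\Gamma(\alpha+1)/2$, and they expected the upper bound on $\lambda_2$ to be unnecessary. Zheng, Ervin and Wang \cite{ZEW} and Hao and Zhang \cite{HZ} included advection and obtained stability beyond an unspecified degree. We know of no result that decides whether this restriction is necessary or finds its size. For second-order equations, the classical rule is that $N^{-2}$ should be small compared with the width of the boundary layer, and the parity of $N$ matters when it is not \cite{Canuto,GO}. The layer in \eqref{state} has width $|\lambda_1|^{-1/(\alpha-1)}$, so this rule would suggest the condition $|\lambda_1|\ll N^{2(\alpha-1)}$.

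Our aim is to find the actual condition, which differs from this rule in both directions of the advection. We proceed in three steps.
\begin{enumerate}
\item[-] We show that \eqref{scheme} is stable for every $N$ if $\lambda_1(\theta-\frac12)\le0$. If $\theta\ne\frac12$, every even $N$ has a singular value of $\lambda_1$ in the opposite direction. See Theorem \ref{direction}.

\item[-] For $\frac12<\theta<1$ and $\lambda_1>0$, we derive an exact formula for the advection matrix and regularity estimates that are explicit in $\lambda_1$. See Section \ref{sec4}.

\item[-] For $\frac12<\theta<1$ and fixed $\lambda_2\ge0$, we locate the breakdown. Put
\begin{equation}\label{threshold}
\Lambda_N=c_*\left(\frac{\pi N^{3\sigma+\sigma^*}}{\Gamma(\alpha)\sin\pi\sigma}\right)^{\frac{\alpha-1}{2\sigma}},\qquad
R_N=(-1)^N\left(\frac{\lambda_1}{\Lambda_N}\right)^{\frac{4\sigma}{\alpha-1}}.
\end{equation}
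For even $N$, the first singular value of $\lambda_1$ is $(1+o(1))\Lambda_N$. If $N,\lambda_1\to\infty$ and $R_N\to R\in\R\setminus\{1\}$, then $\lambda_1u_N$ converges in $L^2$ to the solution of
\[
w'=f,\qquad w(0)=R\,w(1),
\]
whereas $\lambda_1u$ converges to the solution with $w(0)=0$. The optimal controls inherit this error. See Theorem \ref{main} and Corollary \ref{control}.
\end{enumerate}

At $\lambda_1=\Lambda_N$ the layer is wider than $N^{-2}$ by a factor of order $N^{(\sigma-\sigma^*)/(2\sigma)}$. For example, for $\alpha=1.2$ and $\theta=0.7$, one of the cases in \cite{LCW}, the critical degree grows like $\lambda_1^{2.98}$, while the classical rule gives $\lambda_1^{2.5}$.

Informally, truncating the outflow layer excites the highest Jacobi modes. These carry the error upstream, and the mismatch between $\omega$ and $\omega^*$ amplifies it on the way. The number $R_N$ is the gain of this loop. Feedback between two boundaries is familiar for difference schemes \cite{Tref}. We isolate it by reducing the discrete system to one scalar equation, in the manner of a Grushin problem \cite{SZ}.

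Section \ref{sec2} fixes notation, and Section \ref{sec3} treats the direction of the advection. Section \ref{sec4} studies the untruncated system, and Section \ref{sec5} studies its truncation.

\section{Preliminary}\label{sec2}

We write
\[
\nu=\alpha-1,\quad\delta=\sigma-\sigma^*,\quad L=\mathcal L^\alpha_\theta/c_*,\quad L^*=\mathcal L^\alpha_{1-\theta}/c_*,\quad\lambda=\lambda_1/c_*.
\]
Then $|\delta|\le1-\nu$, and $\delta$ has the sign of $\theta-\frac12$. The Fourier symbol of $L$ is $|\xi|^\alpha e^{-i\pi\delta\sgn\xi/2}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $N$ and $\lambda$. We set $\langle j\rangle=1+|j|$ and $\hat n=n+(\alpha+1)/2$.

The norm of $\ell^2(\mathbb N_0)$ is $\|\cdot\|$, and $\|\cdot\|_\omega$ is the norm of $L^2(\Omega,\omega\,dx)$. Coordinate projections in $\ell^2$ are written $P_{<M}$, $P_{\ge M}$, $P_{[M,M')}$, and $\Pi=P_{\le N}$.

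\subsection{Jacobi polynomials}

Let $Q_n(x)=P_n^{\sigma,\sigma^*}(2x-1)$ and $Q_n^*(x)=P_n^{\sigma^*,\sigma}(2x-1)$. By \cite{EHR,MK},
\begin{equation}\label{eig}
L(\omega Q_n)=\frac{\Gamma(n+\alpha+1)}{n!}Q_n^*,\qquad L^*(\omega^*Q^*_n)=\frac{\Gamma(n+\alpha+1)}{n!}Q_n.
\end{equation}
Define
\[
d_n^2=\frac{\Gamma(n+\sigma+1)\Gamma(n+\sigma^*+1)}{2\hat n\,n!^2},\quad g_n^2=\frac{\Gamma(n+\sigma+1)}{\Gamma(n+\sigma^*+1)},\quad e_n=\frac{\omega Q_n}{d_n},\quad e_n^*=\frac{\omega^*Q_n^*}{d_n}.
\]
Then $(Le_n,e_m^*)$ is the identity matrix, and $e_n(1-x)=(-1)^ne_n^*(x)$.

\begin{itemize}
\item \textbf{Vectors.} We identify $u=\sum c_ne_n$ with $c=(c_n)$. A right-hand side $f$ has the load vector $\underline f=((f,e_m^*))_m$. Orthogonality gives
\begin{equation}\label{bessel}
\|u\|_{L^2}^2\le\|u/\omega\|_\omega^2\asymp\sum\hat n^{-\alpha}c_n^2,\qquad\sum\hat m^\alpha\underline f_m^2\asymp\|f\|_{\omega^*}^2\le\|f\|_{L^2}^2.
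\end{equation}
We use the symmetric bilinear form $\{c,h\}=\sum(-1)^nc_nh_n$. It satisfies
\begin{equation}\label{pair}
\{c,\underline f\}=\int_0^1u(x)f(1-x)\,dx.
\end{equation}

\item \textbf{Recurrence.} In the basis $e_n$, multiplication by $x$ is a tridiagonal matrix $\mathsf X$. The three entries of row $n$ are $\frac14,\frac12,\frac14$, up to $O(1/\hat n)$.

\item \textbf{Endpoint values.} If $\delta\ge0$, then $|Q_m^*|$ is largest at $x=0$ \cite[Theorem 7.32.1]{Szego}. By Markov's inequality, for $0<x\le\frac12$,
\begin{equation}\label{gamma}
e_m^*(x)=\frac{\gamma_mx^\sigma}{\Gamma(1+\sigma)}\big(1+O(\hat m^2x)\big),\qquad\gamma_m=(-1)^m\sqrt{2\hat m}\,g_m,\quad|\gamma_m|\asymp\hat m^{\frac{1+\delta}2}.
\end{equation}
\end{itemize}

\subsection{Weighted Sobolev spaces}

Put $\varpi=x(1-x)$ and $t=\log\frac x{1-x}\in\R$, so that $dx=\varpi\,dt$ and $\omega=\varpi^{\alpha/2}e^{-\delta t/2}$. Sobolev norms on $\R$ refer to the variable $t$.

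\begin{Lemma}\label{norms}
For $u=\sum c_ne_n$ we have $\|c\|\asymp\|e^{\delta t/4}\varpi^{-\nu/2}u\|_{H^{\alpha/2}(\R)}$. In particular, $C_c^\infty(\Omega)$ is dense for this norm.
\end{Lemma}

\begin{proof}
Let $p=u/\omega$. By \cite[Theorem 4.1]{Ervin}, $\|c\|$ is equivalent to the norm of $p$ in the interpolation space of order $\alpha/2$ between $L^2_\omega$ and $H^1_\omega$. The squared norms of these two spaces are $\int\omega\varpi p^2dt$ and $\int\omega(\varpi p^2+p_t^2)\,dt$. Since $\omega$ decays exponentially in $|t|$, Hardy's inequality makes the second equivalent to $\|\omega^{1/2}p\|^2_{H^1(\R)}$. Localizing to unit intervals and interpolating gives the norm $\|\omega^{1/2}\varpi^{1/2-\alpha/4}p\|_{H^{\alpha/2}(\R)}$, which is the stated one.
\end{proof}

For $f\in L^2(\Omega)$, problem \eqref{state} has a unique weak solution in $H_0^{\alpha/2}(\Omega)$ \cite{ER}. Its coefficient vector lies in $\ell^2$, and it satisfies the equation tested with every $e_m^*$ \cite[Theorems 2.3 and 3.3]{ZEW}. We denote by $\mathcal Gf$ the weak solution of $Lu+\lambda u'=f$.

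\section{The direction of the advection}\label{sec3}

Let $\mathcal J(s)=(\theta1_{s>0}+(1-\theta)1_{s<0})/(c_*\Gamma(-\alpha)|s|^{1+\alpha})\ge0$. For $v\in L^1(\Omega)\cap C^2(\Omega)$, extended by zero, we have Marchaud's formula
\begin{equation}\label{marchaud}
Lv(x)=-\int_\R\big[v(y)-v(x)-v'(x)(y-x)\big]\mathcal J(x-y)\,dy.
\end{equation}
The next identity is a nonsymmetric form of the ground state representation used for fractional Hardy inequalities, see for example \cite{BD}.

\begin{Lemma}\label{ground}
Suppose that $h,h^*\in L^1(\Omega)\cap C^\infty(\Omega)$ are positive and $p\in C_c^\infty(\Omega)$, or that $h=\omega$, $h^*=\omega^*$ and $p$ is a polynomial. Then
\[
2(L(hp),h^*p)=\iint_{\Omega^2}h^*(x)h(y)\mathcal J(x-y)(p(x)-p(y))^2\,dy\,dx+\int_\Omega(h^*Lh+hL^*h^*)p^2\,dx.
\]
\end{Lemma}

\begin{proof}
Applying \eqref{marchaud} to $y\mapsto h(y)(p(y)-p(x))^2$ gives
\[
\big[2pL(hp)-L(hp^2)-p^2Lh\big](x)=\int_\Omega h(y)\mathcal J(x-y)(p(x)-p(y))^2dy.
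\]
Multiply by $h^*$, integrate, and use $(L(hp^2),h^*)=(hp^2,L^*h^*)$. In the polynomial case this last equality follows from \eqref{eig} and orthogonality.
\end{proof}

\begin{Theorem}\label{direction}
Let $0\le\theta\le1$ and $\lambda_2\ge0$.

(i) If $\lambda_1(\theta-\frac12)\le0$, then \eqref{scheme} has a unique solution for every $N\ge0$ and $f\in L^2_{\omega^*}$, and
\[
\|u_N/\omega\|_\omega\le\frac{\|f\|_{\omega^*}}{c_*\Gamma(\alpha+1)}.
\]

(ii) If $\theta\ne\frac12$ and $N$ is even, then the matrix of \eqref{scheme} is singular for some $\lambda_1$ with $\lambda_1(\theta-\frac12)>0$.
\end{Theorem}

\begin{proof}
Take $u=\omega p$ and $v=\omega^*p=e^{\delta t}u$ with the same $p\in\mathbb P_N$. Lemma \ref{ground}, formula \eqref{eig} with $n=0$, and integration by parts give
\[
(Lu,v)\ge\frac{\Gamma(\alpha+1)}2\big(\|p\|_\omega^2+\|p\|_{\omega^*}^2\big),\quad(u',v)=-\frac\delta2\int_\Omega\varpi^\nu p^2dx,\quad(u,v)=\int_\Omega\varpi^\alpha p^2dx.
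\]
If $\lambda_1\delta\le0$, the left side of \eqref{scheme} is therefore at least $c_*\Gamma(\alpha+1)\|p\|_\omega\|p\|_{\omega^*}$. This proves (i).

For (ii), use one basis of $\mathbb P_N$ for both spaces. A real matrix with positive definite symmetric part has positive determinant. Hence the determinant of the scheme is positive at $\lambda_1=0$ and has the sign $(-1)^{N+1}$ as $\lambda_1\delta\to+\infty$. For even $N$ it vanishes in between.
\end{proof}

A sign argument like the one in (ii) was used for finite elements for a Fokker-Planck equation in \cite[Proposition 3.4]{Wang}.

\section{The untruncated system}\label{sec4}

From now on $\frac12<\theta<1$, so that $0<\delta<1-\nu$ and $\nu<\sigma^*<\sigma<1$. We take $\lambda$ large and put
\[
K=\lambda^{1/(2\nu)},\qquad\beta=\frac{\pi(1+\delta)}2,\qquad\D_{mn}=(e_n',e_m^*),\qquad\A=I+\lambda\D.
\]
Thus the boundary layer has width $K^{-2}$. The function $\Theta(y)=\arg(1+y^\nu e^{i\beta})$ satisfies $\Theta(y)+\Theta(1/y)=\beta$, and so
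\begin{equation}\label{inversion}
\int_0^\infty\big(\Theta(y)-\beta1_{y>1}\big)\frac{dy}y=0.
\end{equation}

\subsection{The advection matrix}

Integration by parts and reflection give $\D_{nm}=(-1)^{m+n}\D_{mn}$. Hence $\A$ is symmetric for $\{\cdot,\cdot\}$.

\begin{Lemma}\label{exact}
Let $j=n-m\ge0$, $\sigma_+=\sigma$ and $\sigma_-=\sigma^*$. Then $\D_{mn}=\D_{mn}^--(-1)^j\D_{mn}^+$, where
\begin{align*}
\D^\pm_{mn}&=\frac{2\Gamma(\alpha)\sin\pi\sigma_\pm}\pi\,\frac{\Gamma(j-\nu)}{j!}\,\frac{(m+n+1)!\sqrt{\hat m\hat n}}{\Gamma(m+n+\alpha+2)}\Big(\frac{g_m}{g_n}\Big)^{\pm1}F^\pm_{mn},\\
F^\pm_{mn}&={}_3F_2(\alpha,1-\alpha,n+\sigma_\mp+1;\ m+n+\alpha+2,\ j+1;\ 1).
\end{align*}
\end{Lemma}

\begin{proof}
Put $\ell=m+n+1$. Rodrigues' formula, $m$ integrations by parts, Leibniz' rule and the beta integral give
\[
d_md_n\D_{mn}=\frac{(-1)^{m+1}\ell!\,\Gamma(n+\sigma+1)\Gamma(n+\sigma^*+1)}{m!\,n!\,\Gamma(\ell+2\alpha)}\sum_{k=0}^\ell(-1)^kG(k),
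\]
where
\[
G(k)=\frac{\Gamma(\alpha+k)\Gamma(\alpha+\ell-k)}{\Gamma(k+1)\Gamma(\ell-k+1)\Gamma(n+\sigma^*+1-k)\Gamma(\sigma-m+k)}.
\]
Away from its poles, $\pi G(k)/\sin\pi k=O(|k|^{\nu-1-j})$ for complex $k$. If $j>\nu$, its residues therefore sum to zero. The poles are $0,\dots,\ell$, together with $-\alpha-l$ and $\ell+\alpha+l$ for $l\ge0$. We obtain
\[
\sum_{k=0}^\ell(-1)^kG(k)=\frac{(-1)^{m+1}}\pi\big[S(\sigma^*)\sin\pi\sigma^*-(-1)^jS(\sigma)\sin\pi\sigma\big],
\]
\[
S(s)=\sum_{l\ge0}\frac{\Gamma(\alpha+l)\Gamma(\ell+2\alpha+l)\Gamma(m+s+1+l)}{l!\,\Gamma(\ell+\alpha+1+l)\Gamma(n+s+\alpha+1+l)}.
\]
Now apply the transformation \cite[Corollary 3.3.5]{AAR}
\[
{}_3F_2(a,b,c;d,e;1)=\frac{\Gamma(e)\Gamma(d+e-a-b-c)}{\Gamma(e-a)\Gamma(d+e-b-c)}\,{}_3F_2(a,d-b,d-c;d,d+e-b-c;1),
\]
with the five parameters in the order in which they appear in $S(s)$. This proves the lemma for $j\ge1$. For $j=0$ the same calculation is valid when $\sigma,\sigma^*>0$ and $\alpha=\sigma+\sigma^*<1$. The resulting identity extends by meromorphic continuation in $(\sigma,\sigma^*)$.
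\end{proof}

Define $k_j$, $j\in\mathbb Z$, by
\[
k(e^{i\vartheta})=\sum_jk_je^{ij\vartheta}=\big|\tfrac12\sin\vartheta\big|^\nu e^{i\beta\sgn\vartheta},\qquad|\vartheta|\le\pi.
\]
Note that $|1+\mu k|\ge\sin\beta>0$ for all $\mu\ge0$.

\begin{Lemma}\label{entries}
(i) If $\hat m\asymp\hat n$ and $j=n-m$, then
\[
(\hat m\hat n)^{\nu/2}\D_{mn}=k_j+k_j'/\hat n+O(\langle j\rangle^{1-\nu}\hat n^{-2}),
\]
where $|k_j|\lesssim\langle j\rangle^{-\alpha}$, and $k_j'=O(\langle j\rangle^{-\nu})$ depends only on $j$.

(ii) If $m\le2n/3$ and $n\ge1$, then $|\D^\pm_{mn}|\lesssim\hat m^{(1\pm\delta)/2}n^{(1\mp\delta)/2-2\alpha}$. A first difference in $m$ or in $n$ satisfies the same bound with an extra factor $1/\hat m$ or $1/n$, respectively. Moreover,
\begin{equation}\label{far}
\D^+_{mn}=\frac{\sqrt2\,\Gamma(\alpha)\sin\pi\sigma}\pi\,|\gamma_m|\,n^{(1-\delta)/2-2\alpha}\big(1+O(\hat m/n)\big).
\end{equation}

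(iii) $\D$ is compact on $\ell^2$. For $M\ge1$, the blocks $P_{<M}\D P_{\ge2M}$ and $P_{\ge2M}\D P_{<M}$ have norm $O(M^{-2\nu})$.
\end{Lemma}

\begin{proof}
By symmetry we may take $j\ge0$. We have $F^\pm_{mn}=\mathbb Ef_j(X)$, where $f_j={}_2F_1(\alpha,1-\alpha;j+1;\cdot)$ and $X$ has the beta distribution with parameters $n+\sigma_\mp+1$ and $m+\sigma_\pm+1$. For $l\ge1$, the $l$-th Taylor coefficient of $f_j$ is $O(l^{-1}\binom{j+l}l^{-1})$. In the range of (ii) this gives $F^\pm_{mn}=1+O(1/n)$, and (ii) follows from Stirling's formula.

For (i), expand $f_j$ to third order at $\frac12$. Uniformly in $j$, the coefficients are bounded and the remainder is $O((X-\frac12)^4/(1-X))$. The beta moments satisfy
\[
\mathbb E(X-\tfrac12)=\frac{j\mp\delta}{2(m+n+\alpha+2)},\qquad\mathbb E(X-\tfrac12)^2=\frac1{8\hat n}+O(\langle j\rangle^2\hat n^{-2}).
\]
The third moment and the expected remainder are $O(\langle j\rangle^2\hat n^{-2})$. So $F^\pm_{mn}$ equals $f_j(\frac12)$, plus $\hat n^{-1}$ times a coefficient of size $O(\langle j\rangle)$ that depends only on $j$, plus $O(\langle j\rangle^2\hat n^{-2})$. After multiplication by $(\hat m\hat n)^{\nu/2}$, the gamma factors involving $m,n$ have an expansion of the same form, with leading term $2^{-\alpha}$. Also $\Gamma(j-\nu)/j!=O(\langle j\rangle^{-\alpha})$.

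It remains to identify the leading term. Bailey's formula
\[
f_j(\tfrac12)=\frac{2^{-j}\sqrt\pi\,j!}{\Gamma(1+\frac{j+\nu}2)\Gamma(\frac{j+1-\nu}2)}
\]
and the duplication formula show that it equals
\[
\frac{\Gamma(\alpha)\Gamma(\frac{j-\nu}2)}{2^{2\nu+1}\pi\,\Gamma(1+\frac{j+\nu}2)}\big[\sin\pi\sigma^*-(-1)^j\sin\pi\sigma\big]=\frac{4^{-\nu}\Gamma(\alpha)\cos(\beta-\frac{\pi j}2)}{\Gamma(1+\frac{\nu+j}2)\Gamma(1+\frac{\nu-j}2)}.
\]
This is $k_j$, by the classical formula for $\int_0^\pi\sin^\nu\vartheta\,e^{-ij\vartheta}d\vartheta$.

Part (iii) follows from Schur's test in the range of (i) and from Hilbert-Schmidt bounds in the range of (ii).
\end{proof}

\subsection{The boundary layers}

Fix $\psi\in C_c^\infty(1,2)$ with $\int y^\sigma\psi\,dy=\Gamma(1+\sigma)$, and put $\psi_M(x)=M^{2+2\sigma}\psi(M^2x)$.

\begin{Lemma}\label{layer}
(i) For $\lambda\ge1$, $\|\lambda\mathcal Gf\|_{L^2}\lesssim\|f\|_{L^2}$. As $\lambda\to\infty$, $\lambda\mathcal Gf\to\int_0^xf$ in $L^2$.

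(ii) For each $B\ge1$ there is a number $m_B$ such that, as $\lambda\to\infty$,
\[
K^{-1-\delta}\lambda^{1/2}\mathcal G\psi_{BK}\to m_B\ \text{ in }L^2,\qquad K^{-2-2\delta}\int_0^1\mathcal G\psi_{BK}(x)\,\psi_{BK}(1-x)\,dx\to m_B^2.
\]
Moreover, $m_B\to1$ as $B\to\infty$.
\end{Lemma}

\begin{proof}
Let $Y$ be the L\'evy process with generator $-L-\frac d{dx}$. Its exponent is $\Psi(\xi)=i\xi(1+|\xi|^\nu e^{-i\beta\sgn\xi})$, and $\mathbb EY_1=-1$. Let $T=K^2$, and let $\tau$ be the exit time from $(0,T)$. The representation of weak solutions by the killed process \cite[Section 3.5]{Oshima} and scaling give
\begin{equation}\label{prob}
\lambda\mathcal Gf(x)=T^{-1}\mathbb E_{Tx}\int_0^\tau f(Y_s/T)\,ds.
\end{equation}
Transience gives $\sup_y\mathbb E_y\tau\lesssim T$, and the same holds for the dual process. Schur's test yields the bound in (i). The Markov property gives $\mathbb E_y\tau^2\lesssim T^2$. The limit in (i) now follows from the law of large numbers for continuous $f$, and by density for all $f$.

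For (ii) we use the Wiener-Hopf factorization $\Psi(\xi)=\Psi_+(-i\xi)\Psi_-(i\xi)$ \cite[Chapter VI]{Bertoin}. Here $\Psi_\pm$ are the Laplace exponents of the ladder height processes, normalized by $\Psi_+(0)=1$, so that $\Psi_-'(0)=1$. Let $U_\pm$ be the measures with Laplace transforms $1/\Psi_\pm$. Then $U(y)=U_+([0,y])$ is the continuous distribution function of $\sup_sY_s$ under $\mathbb P_0$.

Put $u_T(y)=\mathbb E_y\int_0^\tau\psi_B(Y_s)\,ds$. For $T=\infty$, Spitzer's formula \cite[Theorem VI.20]{Bertoin} reads
\[
u_\infty(y)=\int_{[0,y]}U_-(dz)\int_{[0,\infty)}\psi_B(y-z+v)\,U_+(dv).
\]
By the key renewal theorem, $u_\infty$ is bounded and tends to $m_B:=\int\psi_BU\,dy$ at infinity. The Markov property gives
\[
u_T(y)=u_\infty(y)-\mathbb E_y[u_\infty(Y_\tau);Y_\tau\ge T],
\]
and $\mathbb P_y(Y_\tau\ge T)$ differs from $1-U(T-y)$ by at most $1-U(T)$. Hence, uniformly in $y\in(0,T)$,
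\[
u_T(y)=u_\infty(y)-m_B\big(1-U(T-y)\big)+o(1).
\]
By \eqref{prob}, the two expressions in (ii) are $u_T(Tx)$ and $\int u_T(T-y)\psi_B(y)\,dy$. They tend to $m_B$ and $m_B^2$.

Finally, Cauchy's formula for the factorization gives, for $s>0$,
\[
\log\Psi_+(s)=\frac1\pi\int_0^\infty\Big[\frac{s\log|1+\xi^\nu e^{i\beta}|}{\xi^2+s^2}+\frac{s^2\,\Theta(\xi)}{\xi(\xi^2+s^2)}\Big]d\xi.
\]
By \eqref{inversion}, this is $(\frac\nu2+\frac\beta\pi)\log s+o(1)=\sigma\log s+o(1)$ as $s\to\infty$. Karamata's theorem gives $U(y)\sim y^\sigma/\Gamma(1+\sigma)$ as $y\to0$. Thus $m_B\to1$.
\end{proof}

\subsection{Regularity with explicit dependence on the advection}

We use the norms
\[
\tn c=\|(I-\mathsf X)c\|+K^{-\delta/2}\|c\|,\qquad\tn h_*=\sup_{\tn c\le1}\{h,c\},\qquad\|h\|_{(M)}=\big\|\big(\min(1,\tfrac{\hat m}M)h_m\big)_m\big\|.
\]
Note that $\|h\|\lesssim\tn h_*$.

\begin{Lemma}\label{energy}
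$\A$ is invertible on $\ell^2$, and $\G=\A^{-1}$ satisfies $\tn{\G h}\lesssim\tn h_*$. If $h=\lambda^{1/2}\underline f$ with $f\in L^2$, then $\G h=\lambda^{1/2}\mathcal Gf$ and
\begin{equation}\label{data}
\tn{\G h}\lesssim\|f\|_{L^2},\qquad\|h\|_{(M)}\lesssim K^\nu M^{-\alpha/2}\|f\|_{L^2}.
\end{equation}
\end{Lemma}

\begin{proof}
Termwise differentiation of the binomial series gives
\[
{}_0D_x^\alpha[x^a(1-x)^{\nu-a}]=\frac{\Gamma(a+1)}{\Gamma(a-\nu)}\varpi^{-\alpha}x^a(1-x)^{\nu-a},\qquad-1<a<\alpha.
\]
Combining this with its reflection, we find
\begin{equation}\label{mellin}
L[x^a(1-x)^{\nu-a}]=\frac{\Gamma(a+1)\Gamma(\alpha-a)}\pi\sin\pi(\sigma^*-a)\,\varpi^{-\alpha}x^a(1-x)^{\nu-a}.
\end{equation}
The same holds for $L^*$ with $\sigma$ in place of $\sigma^*$.

Let $\varepsilon>0$ be small and $t_0=\log(K^2/\varepsilon)$. Choose a smooth odd function $w(t)$ with $0\le w'\le\delta/2$ and $|w''|\le\varepsilon$, such that $w'=0$ for $|t|\le t_0$ and $w'=\delta/2$ for $|t|\ge t_0+1/\varepsilon$. Put $H=\varpi^{\nu/2}$. For $u=Hp\in C_c^\infty(\Omega)$ define $\|u\|_w=\|e^{w/2}p\|_{H^{\alpha/2}(\R)}$. We apply Lemma \ref{ground} with the weights $H$ and $He^w$. If $t'$ corresponds to $y$, then
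\begin{equation}\label{mobius}
\frac{H(x)H(y)}{|x-y|^{1+\alpha}}\,dx\,dy=\frac{dt\,dt'}{|2\sinh\frac{t-t'}2|^{1+\alpha}}.
\end{equation}
So the double integral controls $\iint_{|t-t'|<1}e^{w(t)}|p(t)-p(t')|^2|t-t'|^{-1-\alpha}\,dt\,dt'$. By \eqref{mellin} with $a=\nu/2$, the term containing $LH$ is a positive constant times $\int e^wp^2dt$. These two terms together control $\|u\|_w^2$.

For the remaining term, fix $t$ and let $E(t')=e^{w(t)+w'(t)(t'-t)}$. Then $L^*(HE)\ge0$ by \eqref{mellin}, because $\sigma-\frac\nu2-w'(t)\in[\frac12,\frac{1+\delta}2]$. Also
\[
|e^{w(t')}-E(t')|\le\varepsilon|t-t'|^2e^{w(t)+\delta|t-t'|/2}.
\]
By \eqref{marchaud} and \eqref{mobius}, the term containing $L^*(He^w)$ is therefore at least $-C\varepsilon\int e^wp^2dt$.

Since $\lambda\varpi^\nu\le\varepsilon^\nu$ on the support of $w'$, we also have
\[
\lambda(u',e^wu)=-\frac\lambda2\int w'\varpi^\nu e^wp^2dt\ge-\varepsilon^\nu\int e^wp^2dt.
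\]
Fix $\varepsilon$ small, independently of $\lambda$. With $v(x)=(e^wu)(1-x)$, we conclude that
\begin{equation}\label{coercive}
\|u\|_w^2\lesssim(Lu+\lambda u',e^wu)=\{\A u,v\},\qquad\|v\|_w=\|u\|_w.
\end{equation}

The factor $e^{\delta t/4-w/2}$ has bounded logarithmic derivative. It lies between constant multiples of $K^{-\delta/2}$ and $K^{\delta/2}$, and it is at most $\max(1,e^{\delta t/4})$. By Lemma \ref{norms}, $\tn u\lesssim\|u\|_w$, and for fixed $\lambda$ the norm $\|\cdot\|_w$ is equivalent to that of $\ell^2$. So \eqref{coercive} extends to $\ell^2$ by density. It follows that $\A$ is injective, hence invertible, and that $\tn{\G h}\lesssim\tn h_*$. The identity $\G\underline f=\mathcal Gf$ follows from the last paragraph of Section \ref{sec2}.

For $u=\mathcal Gf$, \eqref{coercive} gives $\|u\|_w^2\lesssim\|f\|_{L^2}\|e^wu\|_{L^2}$. On $t\le t_0$ we have $e^w\le1$ and use Lemma \ref{layer}(i). On the rest,
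\[
\int_{t>t_0}e^{2w}u^2dx=\int_{t>t_0}e^w\varpi^\alpha\,e^wp^2dt\lesssim K^{-2\alpha}\|u\|_w^2\le\lambda^{-1}\|u\|_w^2.
\]
Thus $\|u\|_w\lesssim\lambda^{-1/2}\|f\|_{L^2}$, which is the first bound in \eqref{data}. The second follows from \eqref{bessel}.
\end{proof}

\begin{Lemma}\label{regular}
For $M\ge K$ put $\kappa_M=(K/M)^{2\nu}\big(1+K^{\delta/2}(K/M)^{1+\delta/2}\big)$. For all $c\in\ell^2$,
\[
\|P_{\ge M}c\|\lesssim\|\A c\|_{(M)}+\kappa_M\tn c,\qquad\lambda\|P_{\ge2M}\D P_{<M}c\|\lesssim\kappa_M\big(\|\A c\|_{(M)}+\tn c\big).
\]
\end{Lemma}

\begin{proof}
Put
\[
\mathcal B(M)=\tn c+\|P_{\ge M}c\|+M^{-1-\delta/2}\sum_{n<M}\hat n^{(1+\delta)/2}|c_n|.
\]
By the Cauchy-Schwarz inequality, $\mathcal B(M')\lesssim\mathcal B(M)$ for $M'\ge M$.

\emph{Step 1.} We claim that
\begin{equation}\label{step1}
\lambda\|P_{\ge2M}\D P_{<M}c\|\lesssim(K/M)^{2\nu}\mathcal B(M).
\end{equation}
For $n<M\le m/2$ we have $\D_{mn}=(-1)^{m+n}\D^-_{nm}-\D^+_{nm}$. The part $\D^+$ is bounded directly by Lemma \ref{entries}(ii). For the other part, fix $m$ and let $v_n=(-1)^n\D^-_{nm}1_{n<M}$. Since $v$ alternates and has a slowly varying amplitude, the leading terms in $\mathsf X^Tv$ cancel, except next to $n=M$. Thus
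\[
\|v\|+M^{1/2}\|\mathsf X^Tv\|\lesssim M^{1-\delta/2}m^{(1+\delta)/2-2\alpha}.
\]
Write $v\cdot c=v\cdot(I-\mathsf X)c+\mathsf X^Tv\cdot c$ and use $M^{-1/2}\le K^{-\delta/2}$. Taking the $\ell^2$ norm over $m\ge2M$ proves \eqref{step1}.

\emph{Step 2.} We claim that
\begin{equation}\label{step2}
\|P_{\ge4M}c\|\lesssim\|\A c\|_{(M)}+(K/M)^{2\nu}\mathcal B(M).
\end{equation}
Let $M'\in[4M,8M]$, $\mu'=\lambda M'^{-\nu}$ and $c'=P_{[M,32M)}c$. Let $\chi$ be the piecewise linear cutoff equal to $1$ for $|n-M'|\le\varepsilon M'$ and to $0$ for $|n-M'|\ge2\varepsilon M'$. For $m\in\mathbb Z$,
\begin{align*}
\chi_mc_m+\mu'\sum_nk_{n-m}\chi_nc_n={}&\chi_m(\hat m/M')^\nu(\A c')_m+\chi_m\big(1-(\hat m/M')^\nu\big)c_m\\
&+\mu'\sum_n\big[k_{n-m}(\chi_n-\chi_m)+\chi_m(k_{n-m}-\hat m^\nu\D_{mn})\big]c_n'.
\end{align*}
The left side has norm at least $\sin\beta\,\|\chi c\|$. For a small fixed $\varepsilon$, the second term on the right can be absorbed. The bracket is $O(\langle m-n\rangle^{-\alpha}\min(1,\langle m-n\rangle/M))$, so the last term has norm $O((K/M)^{2\nu}\|c'\|)$. By \eqref{step1} and Lemma \ref{entries}(iii), $\|\chi\A(c-c')\|\lesssim(K/M)^{2\nu}\mathcal B(M)$. Covering $[4M,8M]$ by a bounded number of such cutoffs gives
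\[
\|P_{[4M,8M)}c\|\lesssim\|P_{[2M,16M)}\A c\|+(K/M)^{2\nu}\mathcal B(M).
\]
Summing squares over $M,2M,4M,\dots$ proves \eqref{step2}.

\emph{Step 3.} Let $M_l=4^lK$ and $y_l=K^{1+\delta/2}\|c\|+\sum_{i=1}^lM_i^{1+\delta/2}\|P_{\ge M_i}c\|$. Then $\mathcal B(M_l)\lesssim\tn c+M_l^{-1-\delta/2}y_l$. By \eqref{step2},
\[
y_{l+1}\le(1+C4^{-2\nu l})y_l+CM_l^{1+\delta/2}\big(\|\A c\|_{(M_l)}+\tn c\big).
\]
The product of the factors $1+C4^{-2\nu l}$ converges, and $M\|\A c\|_{(M)}$ is nondecreasing in $M$. Since $\|c\|\le K^{\delta/2}\tn c$, iteration gives
\[
\mathcal B(M)\lesssim\|\A c\|_{(M)}+\big(1+K^{\delta/2}(K/M)^{1+\delta/2}\big)\tn c.
\]
Insert this into \eqref{step1} and \eqref{step2}. For $K\le M<4K$, the first assertion of the lemma follows directly from $\|c\|\le K^{\delta/2}\tn c$.
\end{proof}

Let $I_0=[0,2K)$ and $I_l=[2^lK,2^{l+1}K)$ for $l\ge1$, and define
\[
[g]=\sum_{l\ge0}\big(1+K^{\delta/2}2^{-l(1+\delta/2+2\nu)}\big)\|P_{I_l}g\|.
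\]
Applying Lemma \ref{regular} to $\G h$ on each block gives $|\{\G g,h\}|\lesssim[g](\|h\|_{(K)}+\tn{\G h})$. By Lemma \ref{energy}, duality, and $\nu<\alpha/2$, it follows that
\begin{equation}\label{block}
\tn{\G g}\lesssim[g],\qquad|\{\G g,h\}|\lesssim[g][h],\qquad|\{\G g,\lambda^{1/2}\underline f\}|\lesssim[g]\,\|f\|_{L^2}.
\end{equation}

\section{Breakdown of the spectral Petrov-Galerkin method}\label{sec5}

\subsection{The Toeplitz operator at the highest modes}

Let $a=1+\mu k$, and let $T(a)=I+\mu(k_{i-i'})_{i,i'\ge0}$. We identify a sequence $(y_i)$ with $\sum y_iz^i$ and write $\{y,y'\}_0=\sum(-1)^iy_iy_i'$. Since $a(-1/z)=a(z)$, the operator $T(a)$ is symmetric for this form.

The symbol $a$ has an absolutely convergent Fourier series, has no zeros, and has winding number zero. Write $\log a=\sum l_jz^j$ and
\[
a_+(z)=\exp\Big(\frac{l_0}2+\sum_{j\ge1}l_jz^j\Big),\qquad a_-(z)=a_+(-1/z).
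\]
Then $a=a_+a_-$. The operator $T(a)$ is invertible, with $T(a)^{-1}g=a_+^{-1}P_+(g/a_-)$, where $P_+$ is the Riesz projection \cite{BS}. In particular, $\|T(a)^{-1}\|$ is bounded for bounded $\mu\ge0$. For large $\mu$, put
\[
\eta=\mu^{-1/\nu},\qquad z_0=1-\eta,\qquad\phi(z)=\frac1{a_+(z)(1-z_0z)}.
\]
Fix $s$ with $\alpha/2<s<\min(1,\frac12+\nu)$.

\begin{Lemma}\label{toeplitz}
As $\mu\to\infty$, the following statements hold.

(i) $\|y\|\lesssim\|T(a)y\|$ for every $y$ orthogonal to $\phi$ in $\ell^2$.

(ii) $\|T(a)\phi\|\to0$, $\{T(a)\phi,\phi\}_0\to\frac12$, and $\phi(-1)\sim\frac12\eta^{-(1+\delta)/2}$.

(iii) $\|((1+\eta i)^s\phi_i)_i\|\lesssim\eta^{-\delta/2}$ and $\|(1+z)\phi\|\lesssim1$. For every $n\ge0$,
\[
\Big|\sum_{i\le n}\phi_i\Big|\lesssim\eta^{-(1-\delta)/2}\log(n+2).
\]
\end{Lemma}

\begin{proof}
For $|z|\ge1$ and $\operatorname{Im}z>0$, the symbol continues analytically as $1+\mu e^{i\beta}((z-z^{-1})/4i)^\nu$. The argument of the second term lies in $[\pi(1-\sigma^*),\pi\sigma]$, so there are no zeros. The lower half-plane is treated by conjugation. Deforming the contour for $l_j$ onto the real axis gives
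\[
\log a_+(z)=\frac{l_0}2+\frac1\pi\int_{|y|>1}\arg a(y+i0)\Big(\frac1{y-z}-\frac1y\Big)dy.
\]
With $v=(|y|-1)/\eta$, the argument here is $O(v^\nu)$. It equals $\pi(1-\sigma^*)+O(v^{-\nu})$ for $y>1$, and $\pi\sigma+O(v^{-\nu})$ for $y<-1$. Also $a_+(1)a_+(-1)=a(1)=1$. Hence, for $|z|\le1$ and $d=\min(|1-z|,|1+z|)$,
\begin{equation}\label{factor}
|a_+|\asymp\eta^{-\nu/2}(\eta+|1-z|)^{\sigma^*-1}(\eta+|1+z|)^\sigma,\qquad\Big|\frac{a_+'}{a_+}\Big|\lesssim\frac{\min(1,(d/\eta)^\nu)}d.
\end{equation}

(i) Let $q=(z+z_0)/(1-z_0z)$. For $h\in L^2$ on the circle,
\[
qP_+(h/q)=P_+h-\frac{(1+z_0^2)(P_+h)(-z_0)}{1-z_0z}.
\]
So $T(a)^{-1}g$ differs from $(q/a_+)P_+(g/(qa_-))$ by a multiple of $\phi$. On the circle, \eqref{factor} gives
\[
\Big|\frac q{a_+}\Big|\asymp\frac1{|a|^{1/2}W},\qquad\Big|\frac1{qa_-}\Big|\asymp\frac W{|a|^{1/2}},\qquad W^2=\Big(\frac{\eta+|1-z|}{\eta+|1+z|}\Big)^{1-\delta}.
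\]
Since $0<1-\delta<1$, $W^{-2}$ is an $A_2$ weight, uniformly in $\eta$. The Riesz projection is therefore uniformly bounded on $L^2(W^{-2})$ \cite{HMW}. As $|a|\gtrsim1$, the distance from $T(a)^{-1}g$ to the span of $\phi$ is $O(\|g\|)$. This proves (i).

(ii) We have $T(a)\phi=a_+(-z_0)/(1-z_0z)$, whose norm is $O(\eta^{\delta/2})$ by \eqref{factor}. Moreover,
\[
\{T(a)\phi,\phi\}_0=a_+(-z_0)\phi(-z_0)=\frac1{1+z_0^2}\to\frac12.
\]
The conjugate function formula and \eqref{inversion} give
\[
\log\frac{a_+(1)}{a_+(-1)}=\frac1\pi\int_0^\pi\Theta\Big(\frac{\sin\vartheta}{2\eta}\Big)\frac{d\vartheta}{\sin\vartheta}=(1+\delta)\log\frac1\eta+o(1).
\]
Together with $a_+(1)a_+(-1)=1$, this determines $\phi(-1)$.

(iii) By \eqref{factor},
\begin{equation}\label{phi}
|\phi|\asymp\eta^{\nu/2}(\eta+|1-z|)^{-\sigma^*}(\eta+|1+z|)^{-\sigma},\qquad|\phi'|\lesssim|\phi|\,\frac{\min(1,(d/\eta)^\nu)}d.
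\end{equation}
Since $\sigma>\frac12$, we get $\|\phi\|^2\lesssim\eta^{-\delta}$. Since $2\sigma^*<\alpha$, we get $\|(1+z)\phi\|\lesssim1$. By the choice of $s$,
\[
\sum i^{2s}\phi_i^2\asymp\int_{|z|<1}|\phi'|^2(1-|z|)^{1-2s}dA\lesssim\eta^\nu\int_0^2\frac{\min(1,(v/\eta)^{2\nu})}{(\eta+v)^{2\sigma}v^{2s}}\,dv\lesssim\eta^{-\delta-2s}.
\]
Finally, the partial sum is bounded by a multiple of $\int_{|z|=1}|\phi|\min(n+1,|1-z|^{-1})\,|dz|$, and we apply \eqref{phi}.
\end{proof}

\subsection{Reduction to one scalar equation}

In this subsection $N,\lambda\to\infty$ along a sequence on which $R_N$ is bounded. Put
\[
\zeta=K/N,\qquad\mu=\lambda\hat N^{-\nu},\qquad\varrho=\Big(\frac{|R_N|}2\Big)^{1/2}=\frac{\Gamma(\alpha)\sin\pi\sigma}{\sqrt2\,\pi}K^\delta\zeta^{2\alpha+\delta}.
\]
The boundedness of $\varrho$ implies
\begin{equation}\label{scales}
\zeta\lesssim N^{-\delta/(4\sigma)},\qquad\kappa_N\lesssim\zeta^\nu,\qquad N\eta\asymp\zeta^{-2},\qquad\eta^{-\delta/2}\lesssim\zeta^{-\alpha}.
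\end{equation}
After passing to a subsequence, either $\mu$ is bounded, in which case $\varrho\to0$, or $\mu\to\infty$.

When a vector supported in $n\le N$ is combined with $T(a)$ or $\phi$, we index it by $i=N-n$. Let $b$ be multiplication by $(\hat n/\hat N)^{\nu/2}$. On the indices $0\le i,i'\le N/2$, put $\E=b\A b-T(a)$. With $E_j=\langle j\rangle^{-\alpha}\min(1,\langle j\rangle/N)$, Lemma \ref{entries}(i) gives
\begin{equation}\label{error}
|\E_{ii'}|\lesssim\frac iN1_{i=i'}+\mu E_{i-i'},\qquad|\E_{i+1,i'+1}-\E_{ii'}|\lesssim\frac1N1_{i=i'}+\frac\mu{N^2}\langle i-i'\rangle^{1-\nu}.
\end{equation}
Note that $\mu\sum_jE_j\lesssim\zeta^{2\nu}$.

Let $\chi$ be the piecewise linear cutoff equal to $0$ for $n\le(1-2\varepsilon)N$ and to $1$ for $n\ge(1-\varepsilon)N$. The constant $\varepsilon\le1/8$ is fixed in the next proof. Let $V$ be the space of vectors $c$ supported in $n\le N$, subject to the constraint $b^{-1}\chi c\perp\phi$ if $\mu\to\infty$, and to no constraint if $\mu$ is bounded. Finally, put
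\[
\mathcal E(h)=\|h\|_{(N)}+\kappa_N\tn{\G h}.
\]
The next lemma says that on $V$ the truncation has little effect.

\begin{Lemma}\label{reduce}
Let $N$ be large, $c\in V$, $g\in\ell^2$ and $\Pi\A c=\Pi g$. Then
\[
|\{c-\G g,h\}|\lesssim\mathcal E(g)\,\mathcal E(h),\qquad\forall h\in\ell^2.
\]
\end{Lemma}

\begin{proof}
Put $y=\chi c$, $v=(1-\chi)c$, $Z=\lambda P_{\ge N/2}\D P_{<N/8}$ and $Z'=\lambda P_{<N/8}\D P_{\ge N/2}$. The operators $Z$ and $Z'$ are adjoint for $\{\cdot,\cdot\}$. We have
\[
\A\chi-\chi\A=\mathsf C-\chi Z+Z'\chi,
\]
where $\mathsf C$ is the block of the commutator with both indices at least $N/8$. By Lemma \ref{entries}, $\mathsf C$ and $Z'$ have norm $O(\zeta^{2\nu})$. The equation for $c$ gives
\begin{equation}\label{split}
\A v=g-p-Z'y,\qquad\Pi\A y=\Pi(p+Z'y),\qquad p:=\chi g+\mathsf Cc-\chi Zv,
\end{equation}
and $p$ is supported in $n\ge N/8$.

We have $\|y\|\lesssim\|T(a)b^{-1}y\|$ by the definition of $V$ and Lemma \ref{toeplitz}(i), or by the uniform invertibility of $T(a)$ for bounded $\mu$. On the rows $i\le N/2$ we use \eqref{error}, and on the other rows the decay of $k_j$. This gives
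\[
\|y\|\le C\|\Pi\A y\|+C(\varepsilon+\zeta^{2\nu})\|y\|,
\]
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ small. Then \eqref{split} yields $\|y\|\lesssim\|p\|$.

By Lemma \ref{regular}, for every $h$,
\begin{equation}\label{dual}
|\{\G(p+Z'y),h\}|=|\{p,\G h\}+\{y,Z\G h\}|\lesssim\|p\|\,\mathcal E(h).
\end{equation}
Lemma \ref{energy} gives $\mathcal E(h)\lesssim\tn h_*$, so $\tn v\lesssim\tn{\G g}+\|p\|$. Applying Lemma \ref{regular} to $v$, we find
\[
\|p\|\lesssim\|g\|_{(N)}+\kappa_N\big(\|y\|+\|\A v\|_{(N)}+\tn v\big)\lesssim\mathcal E(g)+\kappa_N\|p\|.
\]
Since $\kappa_N\to0$, we get $\|p\|\lesssim\mathcal E(g)$. The lemma follows from $c-\G g=y-\G(p+Z'y)$ and \eqref{dual}.
\end{proof}

When $\mu\to\infty$, one direction remains. We represent it by
\[
\Phi=(-1)^Nb\chi\phi,\qquad r=\Pi\A\Phi,
\]
where $\Phi$ is supported in $3N/4\le n\le N$. Since $\sum\chi_i^2\phi_i^2>0$, we have $\Phi\notin V$.

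\begin{Lemma}\label{mode}
Let $\mu\to\infty$. Then $\mathcal E(r)\to0$, and, uniformly in $f\in L^2$,
\[
\{\Phi-\G r,r\}=\frac{(-1)^N}2(1-R_N)+o(1),\qquad\{\Phi-\G r,\lambda^{1/2}\underline f\}=\varrho\int_0^1f\,dx+o(\|f\|_{L^2}).
\]
\end{Lemma}

\begin{proof}
Fix $e$ with $0<e<\min(1-\nu,s-\frac12)$. Lemma \ref{toeplitz}(iii) and the Cauchy-Schwarz inequality give
\begin{equation}\label{l1}
\sum_i(1+\eta i)^e|\phi_i|\lesssim\eta^{-(1+\delta)/2}.
\end{equation}

\emph{Step 1: the rows $m\ge N/2$.} Let $1/q=\alpha-s$ and $1/p=3/2-1/q$, so that $1/q>\max(\nu,\frac12)$. Then $\|E\|_{\ell^q}\lesssim N^{-s}$. H\"older's inequality gives $\|\phi\|_{\ell^p}\lesssim\eta^{1/q-1-\delta/2}$. By Young's inequality, Lemma \ref{toeplitz}(iii) and \eqref{scales},
\[
\mu\big\|E*|\phi|\big\|+\big\|\big(\min(1,\tfrac{i+1}N)\phi_i\big)_i\big\|\lesssim(N\eta)^{-s}\eta^{-\delta/2}\lesssim\zeta^{2s-\alpha}\to0.
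\]
Put $\varphi=\chi\phi$. The commutator of $T(a)$ and $\chi$ has entries $O(\mu E_{i-i'})$. So, by \eqref{error} and Lemma \ref{toeplitz}(ii), the four vectors
\[
\varphi-\phi,\qquad T(a)\varphi,\qquad\E\varphi,\qquad\E(z\varphi)
\]
tend to zero in $\ell^2$. In particular, $\|P_{\ge N/2}r\|\to0$.

\emph{Step 2: the value of $\{\Phi,r\}$.} We have
\[
(-1)^N\{\Phi,r\}=\{T(a)\varphi,\varphi\}_0+\{\E\varphi,\varphi\}_0.
\]
The first term differs from $\{T(a)\phi,\phi\}_0$ by $\{T(a)(\varphi+\phi),\varphi-\phi\}_0$, so it tends to $\frac12$. For the second, let $\E'_{ii'}=\E_{i+1,i'+1}$. By symmetry,
\[
\{(\E+\E')\varphi,\varphi\}_0=\{\E\varphi,\varphi\}_0-\{\E(z\varphi),z\varphi\}_0=\{\E(\varphi-z\varphi),(1+z)\varphi\}_0.
\]
This tends to zero by Step 1, since $\|(1+z)\varphi\|\lesssim\|(1+z)\phi\|+\|\phi\|/N\lesssim1$. Next, use $\langle j\rangle^{1-\nu}\lesssim N^{1-\nu-e}\langle j\rangle^e$ in \eqref{error}. With \eqref{l1} and \eqref{scales}, this gives
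\[
|\{(\E-\E')\varphi,\varphi\}_0|\lesssim\big(N^{-1}+(N\eta)^{-\alpha-e}\big)\eta^{-\delta}\lesssim N^{\delta-1}+\zeta^{2e}\to0.
\]
Hence $\{\Phi,r\}=(-1)^N/2+o(1)$.

\emph{Step 3: the rows $m<N/2$.} Here $r=r^++r^-$, where
\[
r_m^+=-\lambda\sum_n(-1)^{n-m}\D^+_{mn}\Phi_n,\qquad r^-_m=\lambda\sum_n\D^-_{mn}\Phi_n.
\]
Summation by parts, Lemma \ref{entries}(ii) and the bound on partial sums in Lemma \ref{toeplitz}(iii) give $|r^-_m|\lesssim\zeta^{2\nu}N^{-1}\hat m^{(1-\delta)/2}\log N$. Thus $[r^-]\lesssim\zeta^{2\nu}\log N\to0$.

In $r^+$ we replace $\D^+_{mn}b_n\chi_n$ by $\D^+_{mN}$ and extend the sum to all $i\ge0$. The relative error in the $i$-th coefficient is $O(\min(1,i/N))$. By \eqref{l1},
\[
\sum_i\min(1,i/N)|\phi_i|\lesssim\zeta^{2e}\eta^{-(1+\delta)/2}=o(\phi(-1)).
\]
So \eqref{far} gives, uniformly for $m<N/2$,
\begin{equation}\label{rplus}
r_m^+=-\rho\gamma_m\big(1+O(\hat m/N)+o(1)\big),\qquad\rho=\frac{\sqrt2\,\Gamma(\alpha)\sin\pi\sigma}\pi\lambda N^{\frac{1-\delta}2-2\alpha}\phi(-1).
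\end{equation}
Since $\eta=\hat N/K^2$, Lemma \ref{toeplitz}(ii) shows that
\begin{equation}\label{rho}
\rho K^{1+\delta}\sim\varrho,\qquad\rho N^{1+\delta/2}\lesssim\kappa_N\to0.
\end{equation}
The block $I_l$ contributes $O(\rho(2^lK)^{1+\delta/2}+2^{-2\nu l})$ to $[\rho P_{<N/2}\gamma]$. With Step 1, dominated convergence now gives
\[
\|r\|\to0,\qquad[r]\lesssim1,\qquad[r+\rho P_{<N/2}\gamma]\to0.
\]
In particular, $\mathcal E(r)\to0$ by \eqref{block}.

\emph{Step 4: comparison with a source in the layer.} Fix $B\ge1$ and let $M=BK$. By \eqref{gamma}, $(\underline{\psi_M})_m=\gamma_m(1+O(\hat m^2/M^2))$. By \eqref{bessel},
\[
\|P_{\ge M'}\underline{\psi_M}\|\lesssim M^{1+\delta/2}(M/M')^{\alpha/2}.
\]
Use the first estimate on the blocks below $M$ and the second on those above. We obtain
\[
[P_{<N/2}\gamma-\underline{\psi_M}]\lesssim N^{1+\delta/2}+K^{1+\delta}B^{-2\nu}.
\]
Therefore $\limsup\,[r+\rho\underline{\psi_M}]\le CB^{-2\nu}$, with $C$ independent of $B$. By \eqref{block}, we may replace $r$ by $-\rho\underline{\psi_M}$ in the two expressions below, with an error of this size. Apply \eqref{pair}, \eqref{rho} and Lemma \ref{layer}(ii), and then let $B\to\infty$. This gives
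\[
\{\G r,r\}=\varrho^2+o(1),\qquad\{\G r,\lambda^{1/2}\underline f\}=-\varrho\int_0^1f\,dx+o(\|f\|_{L^2}).
\]
Finally, by \eqref{data} and $1/\eta\lesssim N$,
\[
|\{\Phi,\lambda^{1/2}\underline f\}|\lesssim(\eta^{-\delta-\nu}/N)^{1/2}\|f\|_{L^2}\lesssim N^{(\delta+\nu-1)/2}\|f\|_{L^2}.
\]
Since $\delta+\nu<1$ and $\varrho^2=(-1)^NR_N/2$, the lemma follows.
\end{proof}

\subsection{The threshold and the optimal control problem}

\begin{Theorem}\label{main}
Fix $1<\alpha<2$, $\frac12<\theta<1$ and $\lambda_2\ge0$, and let $\Lambda_N$, $R_N$ be given by \eqref{threshold}.

(i) Let $N\to\infty$ and $\lambda_1\to\infty$ along a sequence with $R_N\to R\in\R\setminus\{1\}$. Then \eqref{scheme} is uniquely solvable for all but finitely many terms of the sequence, and
\[
\sup_{\|f\|_{L^2}\le1}\Big\|\lambda_1(u_N-u)-\frac R{1-R}\int_0^1f\,dx\Big\|_{L^2}\to0.
\]

(ii) For even $N\to\infty$, the smallest $\lambda_1>0$ at which the matrix of \eqref{scheme} is singular equals $(1+o(1))\Lambda_N$. For every $C>0$ and all sufficiently large odd $N$, the matrix is nonsingular for $0\le\lambda_1\le C\Lambda_N$.
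\end{Theorem}

\begin{proof}
Consider a sequence with $N,\lambda_1\to\infty$ and $R_N$ bounded. It suffices to work along subsequences on which $\mu$ is bounded or tends to infinity. We claim that for every $f\in L^2$ and every solution $u_N$ of \eqref{scheme} there is a real number $t$ such that
\begin{align}
\|\lambda_1(u_N-u)-\varrho t\|_{L^2}&=o(\|f\|_{L^2}+|t|),\label{m1}\\
\frac{(-1)^N}2(1-R_N)\,t-\varrho\int_0^1f\,dx&=o(\|f\|_{L^2}+|t|),\label{m2}
\end{align}
uniformly in $f$ and $u_N$.

First let $\lambda_2=0$. Put $F=\lambda^{1/2}\underline f$ and $c=\lambda^{-1/2}\lambda_1u_N$, so that $\Pi\A c=\Pi F$. By \eqref{data} and \eqref{scales}, $\mathcal E(F)=o(\|f\|_{L^2})$. If $\mu\to\infty$, write $c=t\Phi+c'$ with $c'\in V$. Then $\Pi\A c'=\Pi(F-tr)$, and Lemmas \ref{reduce} and \ref{mode} give
\begin{equation}\label{master}
\{c-\G F,h\}=t\{\Phi-\G r,h\}+o(\|f\|_{L^2}+|t|)\,\mathcal E(h).
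\end{equation}
Taking $h=\lambda^{1/2}\underline g$ with $\|g\|_{L^2}\le1$ proves \eqref{m1}. Next take $h=r$. By symmetry, $\{c,r\}=\{\A c,\Phi\}=\{F,\Phi\}$, so the left side of \eqref{master} is $\{\Phi-\G r,F\}$. Lemma \ref{mode} now gives \eqref{m2}. If $\mu$ is bounded, take $t=0$. Then Lemma \ref{reduce} gives \eqref{m1}, and \eqref{m2} holds because $\varrho\to0$.

For $\lambda_2>0$, apply what we have proved to the right-hand side $f-\lambda_2u_N$. Together with Lemma \ref{layer}(i), this gives $\lambda_1\|u_N\|_{L^2}\lesssim\|f\|_{L^2}+|t|$. In the same way, $\lambda_1\|u\|_{L^2}\lesssim\|f\|_{L^2}$. The reaction terms are therefore absorbed in the errors of \eqref{m1} and \eqref{m2}. This proves the claim.

(i) Since $R\ne1$, \eqref{m2} gives $|t|\lesssim\|f\|_{L^2}$. For $f=0$ we get $t=0$ and then $u_N=0$, so the matrix is nonsingular. Multiplying \eqref{m2} by $2(-1)^N\varrho$ gives
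\[
(1-R_N)\varrho t=R_N\int_0^1f\,dx+o(\|f\|_{L^2}).
\]
Insert this into \eqref{m1}.

(ii) The matrix is a finite section of $c_*I+\lambda_1\D+\lambda_2\mathsf M$, where $\mathsf M_{mn}=(e_n,e_m^*)$ is compact by \eqref{bessel}. This operator is invertible, by uniqueness for \eqref{state}. Since $\D$ and $\mathsf M$ are compact, its finite sections are invertible for large $N$, uniformly for $\lambda_1$ in a bounded set. Together with (i) and a subsequence argument, this proves the statement for odd $N$. For each $\varepsilon\in(0,1)$, it also excludes singular values with $R_N\le1-\varepsilon$ for large even $N$.

Suppose that, for infinitely many even $N$, the matrix is nonsingular whenever $|R_N-1|\le\varepsilon$. Take $f=1$. The function $\lambda_1\int_0^1(u_N-u)\,dx$ is then continuous in $\lambda_1$ on this range. By (i), its values at the two endpoints tend to $(1-\varepsilon)/\varepsilon$ and $-(1+\varepsilon)/\varepsilon$, so it has a zero. Along these zeros $\varrho$ is bounded away from zero, and \eqref{m1} forces $t\to0$. Then \eqref{m2} gives $\varrho\to0$, a contradiction. As $\varepsilon$ is arbitrary, (ii) follows.
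\end{proof}

\begin{Remark}
The reflection $x\mapsto1-x$ gives the corresponding result for $0<\theta<\frac12$ and $\lambda_1\to-\infty$, with $\sigma$ and $\sigma^*$ interchanged.
\end{Remark}

We return to the control problem of \cite{LCW}, scaled so that it has a limit as $\lambda_1\to\infty$. Fix $f,u_d\in L^2(\Omega)$ and $\gamma>0$, and minimize
\[
J(u,q)=\tfrac12\|u-u_d\|_{L^2}^2+\tfrac\gamma2\|q\|_{L^2}^2\qquad\text{over }q\in L^2(\Omega),\quad\int_0^1q\,dx\ge0.
\]
Let $q$ be the optimal control when the state solves \eqref{state} with right-hand side $\lambda_1(f+q)$. Let $q_N$ be the optimal control when this state equation is replaced by \eqref{scheme}. For $R\ne1$, let $q^R$ be the optimal control for the transport problem
\[
u'=f+q,\qquad u(0)=R\,u(1).
\]

\begin{Corollary}\label{control}
Under the assumptions of Theorem \ref{main}(i), $q_N\to q^R$ and $q\to q^0$ in $L^2(\Omega)$.
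\end{Corollary}

\begin{proof}
The transport problem has the solution operator $S_Rg=\int_0^xg+\frac R{1-R}\int_0^1g$. Let $\mathcal S_N$ be the discrete solution operator for the right-hand side $\lambda_1g$. The adjoint of $\mathcal G$ is its reflection. So Lemma \ref{layer}(i) and Theorem \ref{main}(i) show that $\mathcal S_N\to S_R$ and $\mathcal S_N^*\to S_R^*$ strongly. Adding the variational inequalities for $q_N$ and $q^R$ gives
\[
\gamma\|q_N-q^R\|_{L^2}\le\big\|\mathcal S_N^*(\mathcal S_N(f+q^R)-u_d)-S_R^*(S_R(f+q^R)-u_d)\big\|_{L^2}\to0.
\]
The same argument applies to $q$, with $R=0$.
\end{proof}

The two limits can differ. For $f=1$ and $u_d=x$ we have $q^0=0$. For $R\ne0,1$, the gradient of the reduced cost at $q=0$ is $\frac R{1-R}(1-x+\frac R{1-R})$. At an optimum the gradient must be constant, so $q^R\ne0$.

\section{Conclusion}

The restriction to sufficiently large $N$ in the stability theory of \eqref{scheme} can be dropped when $\lambda_1(\theta-\frac12)\le0$. It cannot be dropped in the other direction. For $\frac12<\theta<1$ and fixed $\lambda_2\ge0$, the critical degree has the order
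\[
\lambda_1^{\,2\sigma/((\alpha-1)(3\sigma+\sigma^*))},
\]
which exceeds the order $\lambda_1^{1/(2(\alpha-1))}$ given by the width of the boundary layer. Far above the critical degree, the scaled error $\lambda_1(u_N-u)$ tends to zero in $L^2$. At the critical order, the scheme imposes the condition $u(0)=R_Nu(1)$ in the limit, and for even $N$ it becomes singular near $R_N=1$.

These results are asymptotic, and we have not tested numerically how soon they become accurate. We have not determined the threshold in the one-sided cases $\theta\in\{0,1\}$: Theorem \ref{direction} applies there, but the sine in \eqref{threshold} vanishes. The behavior for $\lambda_1\gg\Lambda_N$ is also left open.

\renewcommand{\refname}{Reference}
\end{document}
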